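# Strategic Communication with a Large Vocabulary: Q-Learning Reveals the State at Every Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biased sender uses softmax Q-learning to advise a Bayesian receiver who knows its current policy. I prove that if the temperature is low and the set of messages is large, the receiver learns the state almost perfectly in the long run, however large the bias. The result holds almost surely, from almost every initialization, and does not require play to converge. Learning thus outperforms every cheap talk equilibrium, optimal mediation and optimal delegation, even where babbling is the only equilibrium outcome. Synonyms drive the result: the algorithm spreads them across meanings so that they act like the money burning schedule that supports honesty, at no cost. I also characterize the limits of stable rest points for every vocabulary growth rate. With temperature $\tau$, bias $b$ and $M$ messages, they move from the most informative Crawford–Sobel equilibrium, through revelation at the bottom and pooling at the top, to full revelation at $\tau\log M=2b$.

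**Keywords:** Algorithmic advice, cheap talk, Q-learning, money burning.
**JEL codes:** C72, C73, D82, D83.

## 1 Introduction

Consider an algorithm that advises a decision maker and is rewarded for pushing her actions upward. She understands the algorithm and discounts its advice correctly. A rational adviser in this position can transmit only coarse information, and none at all if the bias is large (Crawford and Sobel, 1982). Does the same limit apply to an adviser that learns?

Calvano et al. (2024) give evidence that it does not. In their simulations a biased Q-learner keeps changing its language, reveals low states, pools high ones, and leaves both parties better off than in any equilibrium. Calvano et al. (2026) study softmax learning analytically. They bound welfare at attracting policies when there is no bias, and show that their learner has no stable outcome when there is one. The welfare advantage under bias remains a numerical finding. The obstacle is that it concerns the time average of a nonlinear process that need not settle down.

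This paper proves an advantage of the largest possible size for a softmax learner with many messages. At low temperature, the receiver's long-run loss is close to zero **for every bias**. Theorem 1 shows this for the tabular updating rule of Calvano et al. (2024), given an arbitrarily small random perturbation of either its payoffs or its learning rate. It even covers a sender who always wants the highest action. Theorem 2 allows a continuum of states and needs no perturbation. Its sender uses each observed action to update the value of the message in all states, and the loss is at most about $\tau+\alpha/4$ for a small learning rate $\alpha$.

In equilibrium, having more messages than states is of no use. For a learner it is decisive. Suppose two messages share a vague meaning. Any difference between their estimated values sorts the states between them, the receiver reacts, and the difference grows. Meanwhile the bias erodes meanings, so synonyms accumulate at the bottom of the state space and become scarce at the top. Under softmax choice, a meaning with $n$ synonyms is chosen as if it paid a bonus $\tau\log n$. Proposition 1 shows that the learner of Theorem 2 makes this bonus fall with the state at rate $2b$, exactly the rate that offsets the gain from exaggeration.

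The proofs do not locate the long-run behavior of the process. They show that whenever a vague message is used, the update stretches volumes in the space of Q-tables. This space is bounded, so vague messages cannot be used often.

I then ask how many messages are needed. Theorem 3 shows that the limiting outcome at stable rest points is unique and depends on the algorithm only through $\tau\log M$. Full revelation occurs exactly when this number is at least $2b$ in the limit. Proposition 2 shows that the algorithm can be trapped in pooling arbitrarily close to that threshold.

These results concern softmax choice without additional uniform exploration, and full revelation needs a vocabulary exponential in $1/\tau$. They do not explain the $\varepsilon$-greedy cycles simulated by Calvano et al. (2024). The global guarantees require roughly $\tau\log M>1+2b$; between $2b$ and $1+2b$, I establish full revelation only at rest points satisfying a stability condition.

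Among related studies, Condorelli and Furlan (2023) simulate two reinforcement learners, and Sahitaj et al. (2026) study convergence to equilibrium in finite signaling games. Chen et al. (2008) and Gordon et al. (2022) select the most informative equilibrium by other arguments. Burned money can support separation (Austen-Smith and Banks, 2000; Kartik, 2007), and the outcomes in Theorem 3 have the form of equilibria with burned money; Kartik (2009) obtains a similar pattern from lying costs. The measure of messages attached to a meaning also matters in the noisy channel of Blume et al. (2007), whose equilibria cannot beat mediation. The sensitivity of logit choice to duplicates goes back to Debreu (1960), and the splitting criterion in Lemma 2 is a biased version of the one that Rose et al. (1990) found for clustering. Volume arguments are familiar in learning in games (Kianercy and Galstyan, 2012; Cheung and Piliouras, 2019), and Lemma 1 is an entropy production inequality in the tradition of Ruelle (1996) and Jarzynski (1997). What is new here is that Bayesian updating turns such an inequality into a bound on the receiver's loss.

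## 2 The Model

In each period $t=0,1,\dots$, a state $x_t\in X\subseteq[0,1]$ is drawn independently from a prior $\rho$. The sender observes it and sends $m_t\in\{1,\dots,M\}$, where $M\ge2$. The receiver takes an action $y_t$ and gets $-(y_t-x_t)^2$. The sender gets $U^S(y_t,x_t)$, which is continuous in the action. The *quadratic game* has
$$U^S(y,x)=-(y-x-b)^2,\qquad b\ge0 .$$

For a sequence $u_t$, write $\langle u_t\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t<T}u_t$. The *long-run loss* is
$$L=\big\langle (x_t-y_t)^2\big\rangle .$$

### 2.1 Algorithmic Cheap Talk

The sender holds a table $Q(x,m)$ and uses the softmax policy with temperature $\tau>0$:
$$\mu(m\mid x)=\frac{e^{Q(x,m)/\tau}}{Z(x)},\qquad Z(x)=\sum_{m'}e^{Q(x,m')/\tau}. \tag{1}$$
Message $m$ has probability $p_m=\int\mu(m\mid x)\,d\rho(x)$. It induces a posterior $\pi_m$ with mean $y_m$ and variance $\sigma_m^2$. These are all functions of $Q$. As in Calvano et al. (2024), the receiver knows the current policy and responds myopically, so $y_t=y_{m_t}(Q_t)$. I consider two updating rules.

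**Tabular learning.** There are $K\ge2$ states, each with positive probability. Only the visited entry changes:
$$Q_{t+1}(x_t,m_t)=(1-\alpha_t)Q_t(x_t,m_t)+\alpha_t\big[U^S(y_t,x_t)+\xi_t\big]. \tag{2}$$
The learning rate $\alpha_t\in(0,1)$ and the bounded payoff shock $\xi_t$ are independent of the past and of $(x_t,m_t)$. Let $I_x$ be the smallest closed interval containing all possible payoffs $U^S(y,x)+\xi$ with $y\in[0,1]$. Tables range over the invariant box $\Omega=\prod_x I_x^M$. Let $R=\max_x|I_x|$. In the quadratic game without shocks, payoffs in any state range over an interval of length at most $1+2b$, and I take $R=1+2b$.

**Cross-learning.** With a continuum of states no state recurs, so (2) learns nothing. A sender who sees the action and knows its own payoff function can instead update
$$Q_{t+1}(x,m_t)=(1-\alpha)Q_t(x,m_t)+\alpha\,U^S(y_t,x)\quad\text{for all }x, \tag{3}$$
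with a constant $\alpha\in(0,1)$. Unsent messages are not updated. This kind of feedback is called cross-learning by Balseiro et al. (2019).

I use (3) in the quadratic game, with an arbitrary prior. Each message starts at its expected payoff under some conjectured distribution of actions on $[0,1]$. Then at all times
$$Q(x,m)=-(x+b)^2+2(x+b)a_m-c_m,$$
where $(a_m,c_m)$ lies in the convex set $\Omega_0=\{(a,c):a^2\le c\le a\}$. Rule (3) moves $(a_{m_t},c_{m_t})$ a fraction $\alpha$ of the way to $(y_t,y_t^2)$. Here $\Omega=\Omega_0^M$ and $R=1+2b$.

Under either rule, "almost every initialization" refers to Lebesgue measure on $\Omega$. Some exception is needed: without shocks, an exactly correct babbling table never moves.

## 3 Results

### 3.1 Large Vocabulary: Full Revelation

For tabular learning I require one source of randomness in the update.

**Assumption 1.** *One of the following holds.*

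1. *The learning rate is constant, and the shocks $\xi_t$ are i.i.d. with a bounded density.*
2. *There are no shocks, and the rates $\alpha_t$ are i.i.d. with a bounded density. Each $U^S(\cdot,x)$ is a nonconstant polynomial with $\partial_yU^S(y,x)>0$ for $0\le y<x$.*

In either case the random variable may be confined to an arbitrarily short interval. Case 1 places no further restriction on preferences. Case 2 includes the quadratic game for every $b\ge0$, as well as $U^S(y,x)=y$.

**Theorem 1.** *Consider tabular learning under Assumption 1. For every $\epsilon>0$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $M\ge1+e^{R/\tau}$, then from almost every initialization, $L\le\epsilon$ almost surely. In the quadratic game, the bound on $L$ is $O(1/\log(1/\tau))$.*

Proofs are in the Appendix. In case 1 the shocks do part of the work, since they leave marks in the table that the receiver can read. Case 2 shows that this is not essential. A random learning rate leaves every rest point intact, including babbling.

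The next theorem needs no perturbation and applies to arbitrarily slow learning. Put
$$\beta=\frac{\alpha}{1-\alpha},\qquad \kappa=\frac{2R\,e^{R/\tau}}{\tau M}.$$
Note that $\kappa\to0$ as $M\to\infty$.

**Theorem 2.** *Consider cross-learning with any prior on $[0,1]$, any $b\ge0$, any $\alpha\in(0,1)$ and any $\tau>0$. Suppose $\beta\kappa\le1/2$. From almost every initialization, almost surely,*
$$L\;\le\;\frac{(1+\kappa)\,\beta}{2\log\big(1+\beta/(2\tau)\big)}\;\le\;(1+\kappa)\Big(\tau+\frac\beta4\Big). \tag{4}$$
*If the initial table is uniformly distributed on $\Omega$, the expected average loss over the first $T$ periods is at most $\big(1+\kappa+\frac{MR}{2\beta\tau T}\big)\big(\tau+\frac\beta4\big)$.*

The first bound in (4) vanishes as $\tau\to0$, even for a fixed learning rate. The bias enters only through the number of messages required.

Both theorems rest on the following lemma.

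**Lemma 1.** *Let $\Omega\subset\mathbb R^n$ be compact, and let $p_i:\Omega\to(0,1]$ be finitely many measurable functions that sum to one. At $z_t\in\Omega$, draw a label $i_t$ with probabilities $p_i(z_t)$, independently draw an i.i.d. shock $\omega_t$, and move to $z_{t+1}=\Psi_{i_t}(z_t,\omega_t)\in\Omega$. Suppose that weights $g_i\ge0$ satisfy*
$$\int_\Omega\mathbb E\big[g_i(z,\omega)\,\varphi(\Psi_i(z,\omega))\big]\,dz\le\int_\Omega\varphi(z)\,dz \tag{5}$$
*for every $i$ and every measurable $\varphi\ge0$. Define*
$$G_t=g_{i_t}(z_t,\omega_t)\,\frac{p_{i_t}(z_{t+1})}{p_{i_t}(z_t)} .$$
*Then $\int_\Omega\mathbb E_z\big[\prod_{t<T}G_t\big]dz\le\operatorname{vol}(\Omega)$ for every $T$. For almost every $z_0$, $\langle\log G_t\rangle\le0$ almost surely.*

If $\Psi_i$ is smooth and injective, its absolute Jacobian determinant is a valid weight. For cross-learning with many messages, this determinant is approximately
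$$(1-\alpha)^2\Big(1+\frac{2\beta\sigma_m^2}{\tau}\Big).$$
Forgetting shrinks volume at a fixed rate, while the receiver's reaction expands it at a rate that grows with her residual uncertainty. The bias drops out because her forecast error has mean zero. The log probability ratio is nonnegative on average, up to a small error. Lemma 1 therefore caps her average uncertainty.

### 3.2 Synonyms as Burned Money

Why does the sender not exaggerate once it is believed? Let $H_t(x)=-\sum_m\mu_t(m\mid x)\log\mu_t(m\mid x)$, the logarithm of the effective number of messages used in state $x$.

**Proposition 1.** *In Theorem 2, let the prior be uniform on $[0,1]$, and fix $b$ and $\alpha$. From almost every initialization, almost surely,*
$$\Big\langle\min_{C\in\mathbb R}\int_0^1\big|\tau H_t(x)-(C-2bx)\big|\,dx\Big\rangle\le\epsilon(\tau),$$
*where $\epsilon(\tau)$ does not depend on $M$ and tends to zero with $\tau$.*

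Suppose a rational sender had to burn $2by$ to induce action $y$. Its objective would be $-(y-x-b)^2-2by$, which is maximized at $y=x$. The learner builds this schedule out of synonyms. Each message that induces its ideal action is far more likely to be sent than any one truthful message, but truthful messages are far more numerous.

### 3.3 Limited Vocabulary: Pooling at the Top

Since $0\le H_t\le\log M$, the schedule in Proposition 1 needs a budget $\tau\log M$ of about $2b$. To see what smaller budgets achieve, consider the quadratic game with $b>0$ and no shocks.

The expected update is proportional to the *mean dynamics*
$$\dot Q(x,m)=r(x,m)\big[U^S(y_m,x)-Q(x,m)\big], \tag{6}$$
where $r(x,m)=\rho(x)\mu(m\mid x)$ under (2) and $r(x,m)=p_m$ under (3). A *rest point* has $Q(x,m)=U^S(y_m,x)$ for all $x$ and $m$. Call it *stable* if the linearization of (6) has no eigenvalue with positive real part.

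**Definition 1.** *A rest point is split-proof if $\sigma_m^2\le\tau/2$ whenever $y_m=y_{m'}$ for some $m'\ne m$.*

**Lemma 2.** *Split-proof rest points exist for all $\rho$, $\tau$ and $M$. Under either updating rule, every stable rest point is split-proof.*

For $s\in[0,1)$ there are a unique integer $N\ge1$ and a unique $\ell(s)\in(0,4b]$ with
$$N\ell(s)+2bN(N-1)=1-s .$$
For $s=1$, put $N=0$ and $\ell(1)=0$.

**Definition 2.** *In the cutoff outcome $s$, the state is uniform on $[0,1]$ and $y=x$ on $[0,s]$. The interval $[s,1]$ is divided into $N$ consecutive pools of widths $\ell(s),\ell(s)+4b,\dots$, and on each pool $y$ is the midpoint.*

The cutoff outcome $0$ is the most informative Crawford–Sobel equilibrium, and the cutoff outcome $1$ is full revelation. Define
$$\Theta(s)=2bs+b\,\ell(s)-\ell(s)^2/4 .$$
This function is continuous, because $b\ell-\ell^2/4$ vanishes at both $\ell=0$ and $\ell=4b$. Where $N$ is constant its slope is $2b-(b-\ell/2)/N\ge b$. It therefore increases strictly from $\Theta(0)\in[0,b^2]$ to $\Theta(1)=2b$.

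**Theorem 3.** *Fix $b>0$. Take a sequence of quadratic games whose priors converge weakly to the uniform distribution, with $\tau\to0$, $M\to\infty$ and $\tau\log M\to\theta\in[0,\infty]$. Choose any split-proof rest point in each. The joint distribution of state and action converges weakly to the cutoff outcome*
$$s=\begin{cases}0&\text{if }\theta\le\Theta(0),\\ \Theta^{-1}(\theta)&\text{if }\Theta(0)<\theta<2b,\\ 1&\text{if }\theta\ge2b.\end{cases}$$

The theorem applies in particular to uniform grids with as many messages as states. For $b=0.1$, it selects the two-interval equilibrium when $\theta\le0.0075$ and full revelation when $\theta\ge0.2$. For $b<1/4$ and $\theta=2b(1-4b)$, it gives revelation below $1-4b$ and a single pool above. This is the cutoff that Calvano et al. (2024) obtain for their $\varepsilon$-greedy learner as exploration vanishes.

Every cutoff outcome with $s>0$ can, approximately, trap the actual stochastic algorithm.

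**Proposition 2.** *Fix $b>0$ and $s\in(0,1]$, and consider tabular learning without shocks on the uniform $K$-point grid in $[0,1]$. For large $K$ and then small $\tau$, there are a vocabulary size $M$ and a set of tables of positive volume that (2) never leaves. The set contains a stable rest point. As $\tau\to0$ and then $K\to\infty$, we have $\tau\log M\to\Theta(s)$, and the outcomes of all tables in the set converge to the cutoff outcome $s$.*

Consequently, the exponent $R=1+2b$ in case 2 of Theorem 1 cannot be replaced, for all grids, by any number below $2b$.

### 3.4 Welfare

Take the quadratic game with a uniform prior and $b>0$. For $b\le1/2$, Goltsman et al. (2009) show that the receiver's smallest loss under mediation is $b(1-b)/3$. If she can commit to her response, the optimal rule is delegation with a cap, and the loss is $b^2(1-4b/3)$. For $b\ge1/2$, both losses equal the no-information loss $1/12$.

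By Theorem 2, a learner with low temperature and many messages beats both benchmarks at every bias. Since $x_t-y_t$ averages to zero, the sender's long-run loss is $b^2+L$. Both parties thus approach the best payoffs that any information structure can give them when the receiver best responds.

At stable rest points, a much smaller vocabulary already helps. Raising $s$ shrinks every pool, so the limit in Theorem 3 strictly improves on all Crawford–Sobel equilibria whenever $\theta>b^2$.

## 4 Conclusions

A conflict of interest does not by itself limit what a learning algorithm reveals. For a softmax learner facing a receiver who knows its policy, the bias determines how large a vocabulary is needed. With enough messages, nearly full revelation emerges from almost any start and persists on average, whether or not the language settles down.

Two questions remain open. One is whether the global guarantee extends down to $\tau\log M>2b$. The other is whether Theorem 1 holds with neither payoff shocks nor a random learning rate.

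## Appendix A Proofs Omitted from the Main Text

I repeatedly use the martingale strong law: martingale differences with uniformly bounded second moments have time averages that tend to zero almost surely. Such terms can therefore be added or removed inside $\langle\cdot\rangle$.

### A.1 Proof of Lemma 1

For $\varphi\ge0$, define
$$(P\varphi)(z)=\mathbb E_z[G_0\,\varphi(z_1)]=\sum_i\mathbb E\big[g_i(z,\omega)\,(p_i\varphi)(\Psi_i(z,\omega))\big].$$
By (5), $\int P\varphi\le\sum_i\int p_i\varphi=\int\varphi$. The Markov property gives $\mathbb E_z\prod_{t<T}G_t=(P^T1)(z)$, which proves the first claim.

It follows that $\int\mathbb E_z\big[\sum_{T\ge1}T^{-2}\prod_{t<T}G_t\big]dz<\infty$. For almost every $z$ the sum is thus almost surely finite, so $\prod_{t<T}G_t=O(T^2)$. Take logarithms and divide by $T$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 with labels $(x,m)$ and probabilities $\rho(x)\mu(m\mid x)$. An update changes one entry of $Q$ and one normalizer $Z(x)$. Hence the log probability ratio in $G_t$ is exactly the increment of
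$$\frac1\tau\sum_{x,m}Q(x,m)-\sum_x\log Z(x).$$
This function is bounded on $\Omega$, so its increments average to zero. For any weights satisfying (5), we obtain
$$\langle\log g_t\rangle\le0, \tag{7}$$
where $g_t$ is the weight realized in period $t$.

Fix $(x,m)$ and all entries other than $q=Q(x,m)$. Write $\mu=\mu(m\mid x)$, $\pi=\pi_m(x)$ and $y=y_m$. Since $M-1\ge e^{R/\tau}$, we have $\mu\le1/2$. By Bayes' rule,
$$\pi=\frac{\rho(x)\mu}{\rho(x)\mu+p_-},\qquad y=\pi x+(1-\pi)y_-,$$
where $p_->0$ and $y_-\in[0,1]$ do not depend on $q$. With $\bar\pi=\rho(x)/(\rho(x)+p_-)$, differentiation gives
$$\tau\pi'(q)=\pi(1-\pi)(1-\mu)=\pi(1-\pi/\bar\pi),\qquad \tau y'(q)=(x-y)\,\pi\,(1-\mu). \tag{8}$$

Let $\hat\pi_t$ be the receiver's posterior probability of the true state in period $t$, and fix $\delta\in(0,1/2)$. Given the past, the probability that $\hat\pi_t\le\delta$ is $\sum_mp_m\sum_x\pi_m(x)\mathbf 1\{\pi_m(x)\le\delta\}\le K\delta$. Therefore
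$$\big\langle\mathbf 1\{\hat\pi_t\le\delta\}\big\rangle\le K\delta. \tag{9}$$
Let $\bar f$ bound the density in Assumption 1.

*Case 1.* Given $q$, the updated entry has density at most $\bar f/\alpha$ on $I_x$. Also $\int_{I_x}(1+\pi'(q))\,dq\le R+1$. So, by Fubini's theorem, (5) holds for
$$g=\frac{\alpha\,(1+\pi'(q))}{\bar f\,(R+1)} .$$
By (7) and (8),
$$\Big\langle\log\Big(1+\frac{\hat\pi_t(1-\hat\pi_t)}{2\tau}\Big)\Big\rangle\le\Lambda_1:=\log\frac{\bar f(R+1)}\alpha .$$
If $\delta<\hat\pi_t<1-\delta$, then $\hat\pi_t(1-\hat\pi_t)\ge\delta/2$. Since $|x_t-y_t|\le1-\hat\pi_t$, (9) yields
$$L\le(K+1)\delta+\frac{\Lambda_1}{\log\big(1+\delta/(4\tau)\big)} . \tag{10}$$

*Case 2.* Let $d$ bound the degrees of the payoff polynomials. For a realized rate $\alpha$, the map $q\mapsto(1-\alpha)q+\alpha U^S(y(q),x)$ has derivative
$$J=1-\alpha+\alpha D,\qquad D=\partial_yU^S(y,x)\,y'(q).$$
By (8) and $y'=(x-y_-)\pi'$, $J$ is a polynomial in $\pi$ of degree at most $d+1$, with constant term $1-\alpha\neq0$. As $\pi$ is strictly increasing in $q$, the map has at most $d+2$ strictly monotone pieces. Changing variables on each piece shows that $g=|J|/(d+2)$ satisfies (5). Thus $\langle\log|J_t|\rangle\le\log(d+2)$.

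The random rate keeps $J_t$ from being too close to zero. Put $u=D-1$. If $|u|\le1/2$, then $|J|\ge1/2\ge(1+|D|)/5$. Otherwise $|J|=|u|\,|\alpha+1/u|$ and $|u|\ge(2+|u|)/5\ge(1+|D|)/5$. In both cases
$$|J_t|\ge\tfrac15(1+|D_t|)\min\{1,|\alpha_t-\alpha_t^*|\}$$
for some $\alpha_t^*$ determined before $\alpha_t$ is drawn.

The variable $-\log\min\{1,|\alpha_t-\alpha_t^*|\}$ exceeds $v\geq 0$ with conditional probability at most $\min\{1,2\bar fe^{-v}\}$. Its conditional mean is thus at most $1+\log(2\bar f)$, and its second moment is uniformly bounded. Hence
$$\big\langle\log(1+|D_t|)\big\rangle\le\Lambda_2:=\log\big(10e\bar f(d+2)\big).$$

Choose $\underline u(\delta)>0$ such that $\partial_yU^S(y,x)\ge\underline u(\delta)$ whenever $x\in X$ and $0\le y\le x-\delta$. If $x_t-y_t\ge\delta$ and $\hat\pi_t>\delta$, then (8) gives $D_t\ge\delta^2\underline u(\delta)/(2\tau)$. Moreover,
$$(x_t-y_t)^2\le|x_t-y_t|=2(x_t-y_t)_+-(x_t-y_t),$$
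and the last term is a martingale difference. Using (9),
$$L\le2(K+1)\delta+\frac{2\Lambda_2}{\log\big(1+\delta^2\underline u(\delta)/(2\tau)\big)} . \tag{11}$$

Neither (10) nor (11) depends on $M$. Choose $\delta$ small and then $\tau$ small. In the quadratic game we may take $\underline u(\delta)=2\delta$, and $\delta=\tau^{1/4}$ gives the stated rate in both cases. ∎

### A.3 Proof of Theorem 2

Apply Lemma 1 with labels $m$ and probabilities $p_m$. The map $\Psi_m$ changes only $(a,c)=(a_m,c_m)$, replacing it by $(1-\alpha)(a,c)+\alpha(y,y^2)$, where $y=y_m$. Write $\mu=\mu(m\mid x)$. Everywhere on $\Omega$,
$$\mu\le\eta:=e^{R/\tau}/M=\kappa\tau/(2R).$$

*Step 1: the receiver's reaction.* From (1), $\partial_a\log\mu=2(x+b)(1-\mu)/\tau$ and $\partial_c\log\mu=-(1-\mu)/\tau$. For either parameter, $\partial y=\mathbb E[(x-y)\,\partial\log\mu\mid m]$. Hence, for every $u\in[0,1]$,
$$D(u):=\partial_ay+2u\,\partial_cy=\frac2\tau\,\mathbb E\big[(1-\mu)(x-y)(x+b-u)\mid m\big]\ge\frac{2\sigma_m^2}\tau-\kappa . \tag{12}$$
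The inequality uses $\mathbb E[x-y\mid m]=0$ and $|(x-y)(x+b-u)|\le R$.

*Step 2: $\Psi_m$ is injective.* Suppose two tables have the same image. They agree outside message $m$. Let $y$ and $\tilde y$ be their actions after $m$. Then
$$(\tilde a,\tilde c)-(a,c)=-\beta(\tilde y-y)\,(1,\;y+\tilde y).$$
Integrate the gradient of $y_m$ along the segment between the tables, which lies in $\Omega$. This gives $\tilde y-y=-\beta(\tilde y-y)\bar D$, where $\bar D$ is an average of values of $D((y+\tilde y)/2)$. By (12), $1+\beta\bar D\ge1-\beta\kappa>0$. So $\tilde y=y$, and the tables coincide.

*Step 3: the Jacobian.* The determinant of the derivative of $\Psi_m$ equals that of the $2\times2$ block $(1-\alpha)I+\alpha\,(1,2y)^\top(\partial_ay,\partial_cy)$. It is
$$g_m=(1-\alpha)^2\big(1+\beta D(y)\big)\ge(1-\alpha)^2(1-\beta\kappa)\Big(1+\frac{2\beta\sigma_m^2}\tau\Big).$$
By Step 2, this weight satisfies (5). We have $-\log(1-\alpha)\le\beta$, and $-\log(1-\beta\kappa)\le\frac32\beta\kappa$ because $\beta\kappa\le\frac12$. Therefore
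$$\log g_m\ge\log\Big(1+\frac{2\beta\sigma_m^2}\tau\Big)-2\beta-\tfrac32\beta\kappa. \tag{13}$$

*Step 4: the probability ratio.* Let $\Delta$ denote the change caused by $\Psi_m$. Along the segment from the old table to the new one, $d\log\mu=(1-\mu)\,dQ(x,m)/\tau$. Since $|\Delta Q(x,m)|\le\alpha R$,
$$\Delta\log\mu\ge\frac{\Delta Q(x,m)-\eta\alpha R}\tau\ge\frac{\Delta Q(x,m)}\tau-\frac{\beta\kappa}2 .$$
Taking expectations under the old posterior and using Jensen's inequality,
$$\Delta\log p_m=\log\mathbb E\big[e^{\Delta\log\mu}\mid m\big]\ge\frac{2(y+b)\Delta a-\Delta c}\tau-\frac{\beta\kappa}2 .$$
Put $w=y-a$. Then $\Delta a=\alpha w$ and $2y\,\Delta a=\Delta(a^2)+\alpha(2-\alpha)w^2$. With $\Phi=\sum_m(a_m^2+2ba_m-c_m)$, we get
$$\Delta\log p_m\ge\frac{\alpha w^2+\Delta\Phi}\tau-\frac{\beta\kappa}2 . \tag{14}$$
On $\Omega$, the function $\Phi$ varies by at most $M(2b+1/4)\le MR$.

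*Step 5: conclusion.* Let $\sigma_t^2$ and $w_t$ refer to the message sent in period $t$. Adding (13) and (14),
$$\sum_{t<T}\Big[\log\Big(1+\frac{2\beta\sigma_t^2}\tau\Big)+\frac{\alpha w_t^2}\tau\Big]\le\sum_{t<T}\log G_t+2\beta(1+\kappa)T+\frac{MR}\tau . \tag{15}$$
Since $\sigma_t^2\le1/4$, concavity gives
$$\log(1+2\beta\sigma_t^2/\tau)\ge4\sigma_t^2\log\big(1+\beta/(2\tau)\big).$$
Also $L=\langle\sigma_t^2\rangle$ almost surely. Lemma 1 and (15) now give the first inequality in (4). The second follows from $u/\log(1+u)\le1+u/2$. For later use, (15) also gives
$$\langle w_t^2\rangle\le\frac{2(1+\kappa)\tau}{1-\alpha}. \tag{16}$$

If the initial table is uniform, Lemma 1 and Jensen's inequality give $\mathbb E\sum_{t<T}\log G_t\le0$. Taking expectations in (15) proves the finite-horizon bound. ∎

### A.4 Proof of Proposition 1

Put $v_m=c_m-a_m^2\ge0$, so that $Q(x,m)=-(x+b-a_m)^2-v_m$. Given the period-$t$ table, let $e_t=\mathbb E[(x-a_m)^2]$ and $\bar v_t=\mathbb E[v_m]$, where $(x,m)$ is drawn from the prior and the policy.

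The function $W(x)=\tau\log Z(x)$ satisfies
$$W(x)=\mathbb E[Q(x,m)\mid x]+\tau H_t(x),\qquad W'(x)=-2b-2\,\mathbb E[x-a_m\mid x].$$
The second identity gives $|W(x)-W(0)+2bx|\le2\sqrt{e_t}$. Expanding $Q$ gives
$$\int_0^1\big|\mathbb E[Q(x,m)\mid x]+b^2\big|\,dx\le e_t+2b\sqrt{e_t}+\bar v_t .$$
With $C=W(0)+b^2$, the integral in the proposition is therefore at most $(2+2b)\sqrt{e_t}+e_t+\bar v_t$.

An update of message $m$ changes $v_m$ by $-\alpha v_m+\alpha(1-\alpha)w^2$. Since $\sum_mv_m$ is bounded, $\langle\bar v_t\rangle=(1-\alpha)\langle w_t^2\rangle$. Also $\langle e_t\rangle=\langle\sigma_t^2+w_t^2\rangle\le L+\langle w_t^2\rangle$, and $\langle\sqrt{e_t}\rangle\le\sqrt{\langle e_t\rangle}$. The result follows from (4), (16) and $\kappa\le1/(2\beta)$. ∎

### A.5 Proof of Lemma 2

Given $a_1,\dots,a_M\in[0,1]$, consider the table $Q(x,m)=U^S(a_m,x)$, extended to all real $x$. Define
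$$F(x)=\tau\log\sum_m\exp\Big(\frac{2(x+b)a_m-a_m^2}\tau\Big).$$
Let $Y(a)$ and $\sigma^2(a)$ be the mean and variance of the distribution proportional to
$$\exp\big((2ax-F(x))/\tau\big)\,d\rho(x). \tag{17}$$
At $a=a_m$ this is the posterior after $m$. The table is thus a rest point exactly when $Y(a_m)=a_m$ for all $m$. Holding $F$ fixed,
$$Y'(a)=2\sigma^2(a)/\tau\ge0. \tag{18}$$

*Existence.* For $\delta\in(0,1)$, the continuous map
$$(a_m)_m\mapsto\big((1-\delta)Y(a_m)+\delta m/M\big)_m$$
preserves $\{0\le a_1\le\dots\le a_M\le1\}$, so it has a fixed point. There,
$$a_{m+1}-a_m>(1-\delta)\big(Y(a_{m+1})-Y(a_m)\big)\ge0 .$$
Hence $(1-\delta)Y'<1$ somewhere between $a_m$ and $a_{m+1}$. Any limit point as $\delta\to0$ is a rest point with $Y'(a_m)\le1$ whenever $a_m=a_{m+1}$. By (18), it is split-proof.

*Stability.* Suppose a rest point has $y_m=y_{m'}=y$ for $m\neq m'$, and $\sigma_m^2>\tau/2$. Perturb $Q(\cdot,m)$ by $\varphi$ and $Q(\cdot,m')$ by $-\varphi$. To first order this changes neither $Z$ nor the other messages' actions. Such perturbations form an invariant subspace of the linearization of (6), on which
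$$\dot\varphi(x)=r(x,m)\Big[\frac{2(x+b-y)}\tau\int(x'-y)\varphi(x')\,d\pi_m(x')-\varphi(x)\Big].$$
Write $r=r(x,m)>0$. The function $\varphi(x)=r\,(x+b-y)/(r+\lambda)$ is an eigenvector with eigenvalue $\lambda$ if
$$\frac2\tau\,\mathbb E\Big[\frac r{r+\lambda}(x-y)(x+b-y)\Bigm|m\Big]=1 .$$
The left side equals $2\sigma_m^2/\tau>1$ at $\lambda=0$ and tends to zero as $\lambda\to\infty$. So there is a positive eigenvalue. Under cross-learning $r$ is constant in $x$, so $\varphi$ is affine and corresponds to a perturbation of $(a_m,c_m)$. ∎

### A.6 Proof of Theorem 3

The first step is to show that vague messages are isolated.

**Lemma 3.** *At a split-proof rest point, if $\sigma_m^2>4\tau$, then $|y_{m'}-y_m|\ge\sigma_m^2/4$ for every $m'\ne m$.*

*Proof.* Let $h=|y_{m'}-y_m|$. Split-proofness gives $h>0$. The derivative of $\sigma^2(a)$ is $2/\tau$ times the third central moment of (17), so its absolute value is at most $2\sigma^2(a)/\tau$. Hence $\sigma^2(a)\ge e^{-2}\sigma_m^2$ when $|a-y_m|\le\tau$. By (18) and $2e^{-2}>1/4$,
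$$h=|Y(y_{m'})-Y(y_m)|\ge\frac{\sigma_m^2}{4\tau}\min\{h,\tau\}.$$
Since $\sigma_m^2>4\tau$, this forces $h>\tau$, and then $h\ge\sigma_m^2/4$. □

Suppose $\theta=\infty$ and fix $\delta>0$. By Lemma 3, eventually at most $1+4/\delta$ messages have $\sigma_m^2>\delta$. Each has probability at most $e^{R/\tau}/M\to0$. The loss therefore tends to zero, as required. From now on $\theta<\infty$. Index the games by $n$. It suffices to identify the limit along subsequences.

*Step 1: the limiting outcome.* Let $F_n$ be the function $F$ of Section A.5 for the $n$th rest point. These functions are convex, have slopes in $[0,2]$, and are uniformly bounded at $0$. Pass to a subsequence converging locally uniformly to a convex function $F_\infty$. Let $A$ be half its right derivative, and put
$$W(x)=F_\infty(x)-(x+b)^2=\lim_n\tau\log Z(x).$$

Let $x_n\to x$, where $F_\infty$ is differentiable at $x$. We have
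$$\sum_m\mu(m\mid x_n)\,e^{2uy_m/\tau}=\exp\big((F_n(x_n+u)-F_n(x_n))/\tau\big).$$
Markov's inequality, with small $u$ of either sign, shows that the action in state $x_n$ converges in probability to $A(x)$. The joint distribution of $(x,y)$ therefore converges to that of $(x,A(x))$, with $x$ uniform.

The identities $\mathbb E[(x-y)\varphi(y)]=0$, for continuous $\varphi$, pass to the limit. Hence $A(x)=\mathbb E[x\mid A(x)]$ almost everywhere. Call the closure of a maximal nondegenerate interval of constancy of $A$ in $[0,1]$ a *pool*. Since $A$ is nondecreasing, its value on a pool is the midpoint, and $A(x)=x$ almost everywhere outside the pools.

At almost every $x$ outside the pools,
$$-b^2\le W(x)\le\theta-b^2. \tag{19}$$
Indeed, messages with actions near $x$ account for almost all of $Z(x)$. Their values are near $-b^2$, and their number is between $1$ and $M$.

*Step 2: each pool uses one message.* Take a pool of width $\ell$ and midpoint $a$. Put $c=\ell^3/12$ and $\delta=c/20$. Weak convergence gives
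$$\liminf_n\sum_{m:\,|y_m-a|<\delta}p_m\sigma_m^2\ge c .$$
So, eventually, some message $m$ with $|y_m-a|<\delta$ has $\sigma_m^2\ge c/2$. By Lemma 3 it is the only message with an action in $(a-\delta,a+\delta)$. For $x$ in the interior of the pool, Step 1 then gives $\mu(m\mid x)\to1$ and $y_m\to a$. Consequently,
$$W(x)=-(a-x-b)^2\quad\text{on the pool.} \tag{20}$$
In particular, $W=-(b-\ell/2)^2$ at the left endpoint. The minimum of $W$ on the pool is $-(b+\ell/2)^2$, attained at the right endpoint.

*Step 3: the pools are at the top.* Suppose a pool of width $\ell$ ends at $\bar x<1$. By continuity, $W<-(b+\ell/4)^2$ just to the right of $\bar x$. By (19), almost every point there lies in a pool. By (20), each such pool is wider than $\ell/2$. There are finitely many pools that wide, so one begins at $\bar x$. If its width is $\ell'$, continuity of $W$ gives $(b-\ell'/2)^2=(b+\ell/2)^2$, so $\ell'=\ell+4b$.

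Every pool thus starts a chain of adjacent pools that reaches $1$, with widths increasing by $4b$. Such chains have at most $1+1/(4b)$ members, so there are finitely many pools in all. They fill an interval $[s,1]$, where $s=1$ if there are none. On $[0,s]$ we have $A(x)=x$ almost everywhere, and hence
$$W(x)=W(0)-2bx. \tag{21}$$

*Step 4: locating the bulk of the vocabulary.* Pass to a further subsequence along which the empirical distribution of $y_1,\dots,y_M$ converges. Let $a$ be in the support of the limit. Every neighborhood of $a$ contains a nonvanishing fraction of the $M$ actions, so
$$W(a)\ge\theta-b^2. \tag{22}$$

I claim that $a\le s$. By Step 2 and $M\to\infty$, $a$ is not the midpoint of a pool. By (20) and (22), it is not a right endpoint. Suppose it is any other interior point of a pool. Then the concave function $x\mapsto2ax-F_\infty(x)$ has a nonzero derivative at $a$. Its maximizers over $[0,1]$ therefore form a closed interval that excludes $a$.

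Choose messages with $y_m\to a$. Their posteriors (17) concentrate on that interval, because $F_n$ converges uniformly and every open subinterval of $[0,1]$ has prior mass eventually bounded away from zero. But their posterior means are $y_m\to a$, a contradiction. This proves the claim.

Now (21) and (22) give $\theta\le W(0)+b^2$. If $s>0$, letting $x\to0$ in (19) gives the reverse inequality. Thus
$$\theta\le W(0)+b^2,\quad\text{with equality if }s>0. \tag{23}$$

*Step 5: the cutoff.* We have $W(s)\ge-b^2$, by (19) if $s>0$ and by (23) if $s=0$.

If $s<1$, let $\ell$ be the width of the first pool. Then $W(s)=-(b-\ell/2)^2\ge-b^2$, so $\ell\le4b$. Hence $\ell=\ell(s)$, and the limit is the cutoff outcome $s$. By (21), $W(0)+b^2=\Theta(s)$. If $s=1$, then (21) gives $W(0)+b^2\ge2b$.

Combining these facts with (23):

- $s=0$ implies $\theta\le\Theta(0)$;
- $0<s<1$ implies $\theta=\Theta(s)$;
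- $s=1$ implies $\theta\ge2b$.

Since $\Theta$ is strictly increasing, $s$ is the value stated in the theorem. ∎

### A.7 Proof of Proposition 2

*Step 1: a partition with strict incentives.* Let $\Delta=1/(K-1)$, and take $N$ and $\ell=\ell(s)$ from Definition 2. Group the highest states into $N$ consecutive pools, containing
$$n_j=\lfloor\ell/\Delta\rfloor+(j-1)\lfloor4b/\Delta\rfloor,\qquad j=1,\dots,N,$$
states from bottom to top. Leave the remaining $k^*\ge1$ states as singletons. List all cells in increasing order as $C_1,C_2,\dots$, with means $\bar y_j$.

Give each pool a bonus $h_j=0$. Give the singleton $C_j$ the bonus $h_j=h^*+2b\Delta(k^*-j)$, where
$$h^*=(b+\Delta/2)^2-(b-n_1\Delta/2)^2\ge0$$
if $N\ge1$, and $h^*=0$ otherwise. The largest bonus is $h_1$. As $K\to\infty$, $h_1\to\Theta(s)$ and the partition converges to the cutoff outcome $s$.

The difference
$$\big[U^S(\bar y_{j+1},x)+h_{j+1}\big]-\big[U^S(\bar y_j,x)+h_j\big]$$
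is strictly increasing in $x$. If $C_j$ is one of the singletons, it vanishes exactly halfway between $\max C_j$ and $\min C_{j+1}$. If both cells are pools, it vanishes within $\Delta/4$ of that halfway point. In either case it changes sign strictly between the cells. So there is $\gamma>0$, independent of $\tau$, such that
$$U^S(\bar y_i,x)+h_i\ge U^S(\bar y_j,x)+h_j+\gamma\qquad\text{for }x\in C_i,\ j\ne i. \tag{24}$$

*Step 2: an invariant box.* Assign $\lceil e^{h_j/\tau}\rceil$ messages to cell $j$, so that each pool gets one. Let $M$ be the total. Then $\tau\log M\to h_1$ as $\tau\to0$. Let $B$ be the set of tables in $\Omega$ with
$$|Q(x,m)-U^S(\bar y_j,x)|\le\gamma/5$$
for every $x$ and every message $m$ assigned to cell $j$. This box has positive volume.

On $B$, (24) implies that a message $m$ of cell $j$ satisfies
$$\mu(m\mid x)\le e^{-(h_j+3\gamma/5)/\tau}\qquad\text{for }x\notin C_j .$$
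Each state thus uses other cells' messages with total probability at most $2Ke^{-3\gamma/(5\tau)}$. For small $\tau$ this is below $1/2$, and so
$$\mu(m\mid x)\ge\tfrac14e^{-(h_j+2\gamma/5)/\tau}\qquad\text{for }x\in C_j .$$

The posterior after $m$ therefore puts mass at most $4Ke^{-\gamma/(5\tau)}$ outside $C_j$. If $C_j$ is a pool, each of its states sends $m$ with probability $1-O(e^{-\gamma/(5\tau)})$. In all cases,
$$y_m=\bar y_j+O(e^{-\gamma/(5\tau)})$$
uniformly on $B$. For small $\tau$, the map $Q\mapsto(U^S(y_m(Q),x))_{x,m}$ hence sends $B$ into itself. Each update (2) averages one entry with the corresponding entry of this map, so it preserves $B$. The same estimates give the claimed convergence of outcomes.

*Step 3: a stable rest point.* By Brouwer's theorem, $B$ contains a rest point. On $B$,
$$\sum_{x,m'}\Big|\frac{\partial y_m}{\partial Q(x,m')}\Big|=\frac2\tau\sum_x\pi_m(x)\,|x-y_m|\,\big(1-\mu(m\mid x)\big)=O\big(\tau^{-1}e^{-\gamma/(5\tau)}\big).$$
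Indeed, $\pi_m(x)$ is exponentially small outside the cell of $m$, $|x-y_m|$ is exponentially small on a singleton cell, and $1-\mu(m\mid x)$ is exponentially small on a pool. For small $\tau$, the linearization of (6) is therefore strictly diagonally dominant with a negative diagonal. By Gershgorin's theorem, all its eigenvalues have negative real part. ∎
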